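# A Proof of Rothe's Existence Theorem by Minimizing Sequences of Least Norm

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We consider the problem of minimizing

$$I(x)=\int_\Omega f\big(t,x,x^{(1)},\ldots,x^{(l)}\big)\,dt \tag{1.1}$$

over the closed ball $B_R$ of radius $R$ about the origin of the Sobolev space $W_p^l(\Omega)$. Here $l\ge1$, $1<p<\infty$, $\Omega\subset E^n$ is a bounded Sobolev domain, and $x^{(m)}$ is the vector of the derivatives of order $m$. ROTHE [9] showed that the minimum is attained if $f$ is convex in $x^{(l)}$, satisfies a uniform Hölder condition in the derivatives of lower order, and meets two conditions of integrability and local boundedness. These are assumptions A)–D) of section 2. We prove his theorem, under his assumptions, without using weak convergence.

ROTHE's proof, like the related one of BROWDER [1], combines weak compactness of the ball with weak lower semicontinuity of $I$. The shortest version known to us is the one obtained from the textbook method (see [4], [12; chapter I]). It has four steps:

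1. Reflexivity provides a weak limit of a minimizing sequence.
2. The Rellich–Kondrachov theorem makes the lower derivatives converge strongly.
3. With these derivatives frozen, the integral is a continuous convex functional.
4. MAZUR's theorem, a consequence of the Hahn–Banach theorem, makes that functional weakly lower semicontinuous.

ROSKOVEC & SOUDSKÝ [8] give a measure-theoretic proof of semicontinuity for first order integrals under different hypotheses. Their existence proof still relies on the theorems of ALAOGLU and RELLICH–KONDRACHOV.

The first and last of the four steps become unnecessary if the minimizing sequence is well chosen. *We take one whose norms are as small as possible, and it turns out to have a subsequence converging in norm.* To see why, let $d(x,y)$ be the bound given by the Hölder condition for the effect of replacing the lower derivatives of $x$ by those of $y$. Then:

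α) $I\big(\frac{x+y}2\big)\le\frac12I(x)+\frac12I(y)+d(x,y)$ (section 3);

β) every sequence in $B_R$ has a subsequence along which $d(x_i,x_j)\to0$ (section 4).

Along such a subsequence the midpoints $(x_i+x_j)/2$ are again minimizing. In the limit their norms therefore cannot be smaller than those of the $x_i$. Uniform convexity now forces $\|x_i-x_j\|\to0$, and the limit is a minimizer (section 5).

Statements α) and β), the uniform convexity, and the passage to the limit are all proved below. The tools are the completeness of $L_p$, HÖLDER's inequality, FUBINI's theorem, mollification, and compactness in finite dimensions. No dual space, separation theorem or compact imbedding theorem is invoked. The appendices are not needed for the existence theorem. Appendix A recovers ROTHE's weak lower semicontinuity by the same argument, and Appendix B shows that assumption D) can be omitted.

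The separate ingredients are classical. The least norm device comes from F. RIESZ's proof of the projection theorem [7]. It is the usual way to show that nested nonempty bounded closed convex sets in a Hilbert space have a common point, and a variant replaces compactness in [5; lemma A1.1]. Lemma 2.1 is a form of CLARKSON's theorem [2], and short proofs in the same spirit are in [6] and [10]. Section 4 is an $L_1$ version of the old proof of RELLICH's lemma by subdivision into cubes [3]. The notation $I(x;y)$ is taken from [9]. What we add, and have not found elsewhere, is that α) and β) let the least norm device act directly on the sublevel sets of $I$, although these need not be convex.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mu$ for Lebesgue measure, and $\|\cdot\|_q$ for the norm of $L_q(\Omega)$. The space $W=W_p^l(\Omega)$ consists of the real functions whose generalized derivatives of orders $0,\ldots,l$ lie in $L_p(\Omega)$. As in [9], its norm is given by

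$$\|x\|^p=\int_\Omega\big(|x|^p+|x^{(l)}|^p\big)\,dt. \tag{2.1}$$

We assume only that $\Omega$ is bounded and open and that, for some constant $K$,

$$\|x^{(m)}\|_p\le K\|x\|\qquad(x\in W;\ m=0,\ldots,l). \tag{2.2}$$

This says that (2.1) is equivalent to the usual Sobolev norm, so $W$ is complete. It is no restriction when $l=1$, and it holds on every Sobolev domain [11; p. 69]. Indeed, by the open mapping theorem, (2.2) merely restates that $W$ is a Banach space under (2.1), which is part of the setting of [9].

Let $Jx=(J_1x,\ldots,J_Nx)$ list the partial derivatives of $x$ of orders $0,\ldots,l-1$, and let $\sigma$ be the number of components of $x^{(l)}$. The integrand is a real function $f(t,u,v)$ on $\Omega\times E^N\times E^\sigma$. We put

$$I(x;y)=\int_\Omega f\big(t,Jx(t),y^{(l)}(t)\big)\,dt,$$

so that $I(x)=I(x;x)$. ROTHE's assumptions are as follows.

A) There are constants $L>0$ and $0<\alpha_\nu\le1$ such that, for all arguments,
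$$|f(t,u,v)-f(t,\bar u,v)|\le L\sum_{\nu=1}^N|u_\nu-\bar u_\nu|^{\alpha_\nu}.$$

B) $f(t,u,v)$ is a convex function of $v$.

C) The integrand of $I(x;y)$ is integrable whenever $x,y\in B_{2R}$.

D) If $x,y_0\in B_R$, then $I(x;\cdot)$ is bounded above on some norm neighborhood of $y_0$.

**Theorem 2.1** (ROTHE). *Let $1<p<\infty$, let $\Omega$ be a bounded open set satisfying (2.2), and let $f$ satisfy A)–D). Then $I$ attains its minimum on $B_R$.*

Define

$$d(x,y)=L\sum_{\nu=1}^N\int_\Omega|J_\nu(x-y)|^{\alpha_\nu}\,dt .$$

Assumption A) gives

$$|I(x;z)-I(y;z)|\le d(x,y)\qquad(x,y,z\in B_{2R}), \tag{2.3}$$

and HÖLDER's inequality gives

$$d(x,y)\le L\sum_{\nu=1}^N\mu(\Omega)^{1-\alpha_\nu}\,\|J_\nu(x-y)\|_1^{\alpha_\nu}. \tag{2.4}$$

By (2.2) and (2.4), $d(x,y)\to0$ as $\|x-y\|\to0$.

**Lemma 2.1.** *For each $\varepsilon\in(0,1)$ there is a $C_\varepsilon>0$ such that, for $x,y\in B_R$,*

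$$\|x-y\|^p\le2\varepsilon R^p+C_\varepsilon\Big(\|x\|^p+\|y\|^p-2\Big\|\frac{x+y}2\Big\|^p\Big). \tag{2.5}$$

*Proof.* For $\xi,\eta\in E^\sigma$ let $\Delta(\xi,\eta)=|\xi|^p+|\eta|^p-2|(\xi+\eta)/2|^p$. Since $|\xi|^p$ is strictly convex, $\Delta\ge0$, with equality only for $\xi=\eta$. Hence $|\xi-\eta|^p/\Delta$ has a finite maximum $C_\varepsilon$ on the compact set where $|\xi|^p+|\eta|^p=1$ and $|\xi-\eta|^p\ge\varepsilon$. Thus

$$|\xi-\eta|^p\le\varepsilon\big(|\xi|^p+|\eta|^p\big)+C_\varepsilon\,\Delta(\xi,\eta)$$

whenever $|\xi|^p+|\eta|^p=1$, and by homogeneity for all $\xi,\eta$. Apply this to the vectors $x^{(l)}(t),y^{(l)}(t)$ and to the numbers $x(t),y(t)$, regarded as points of a coordinate axis. Adding the two inequalities and integrating gives (2.5). ∎

## 3. Two consequences of the convexity of $I(x;y)$ in $y$

By B) and C), $I(x;\cdot)$ is finite and convex on $B_{2R}$ for every $x\in B_R$.

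**Lemma 3.1.** *If $x,y\in B_R$ and $z=(x+y)/2$, then $I(z)\le\frac12I(x)+\frac12I(y)+d(x,y)$.*

*Proof.* By convexity and (2.3),

$$I(z;z)\le\tfrac12I(z;x)+\tfrac12I(z;y)\le\tfrac12\big(I(x)+d(z,x)\big)+\tfrac12\big(I(y)+d(z,y)\big).$$

Both $d(z,x)$ and $d(z,y)$ are at most $d(x,y)$. ∎

**Lemma 3.2.** *If $x_k\in B_R$ and $\|x_k-a\|\to0$, then $I(a)\le\liminf I(x_k)$.*

*Proof.* We use the familiar argument for convex functions that are locally bounded above. By D), $I(a;\cdot)\le M$ on a neighborhood $U\subset B_{2R}$ of $a$. Fix $\theta\in(0,1)$ and put $y_k=x_k+(a-x_k)/\theta$. Then $a=(1-\theta)x_k+\theta y_k$, and $y_k\to a$. For large $k$ we have $y_k\in U$, so that

$$I(a)\le(1-\theta)\,I(a;x_k)+\theta\,I(a;y_k)\le(1-\theta)\big(I(x_k)+d(a,x_k)\big)+\theta M.$$

Hence $I(a)\le(1-\theta)\liminf I(x_k)+\theta M$. Now let $\theta\to0$. ∎

## 4. The total boundedness of $B_R$ with respect to $d$

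**Theorem 4.1.** *Every sequence in $B_R$ has a subsequence along which $d(x_i,x_j)\to0$ as $i,j\to\infty$.*

We need the following form of POINCARÉ's inequality.

**Lemma 4.1.** *Let $Q\subset\Omega$ be a closed cube of side $\delta$ with edges parallel to the axes. If $w$ and its first derivatives $\partial_hw$ belong to $L_1(\Omega)$, then*

$$\int_Q|w|\,dt\le\Big|\int_Qw\,dt\Big|+\delta\sum_{h=1}^n\int_Q|\partial_hw|\,dt. \tag{4.1}$$

*Proof.* By mollification we may suppose $w$ smooth on $Q$. For $t\in Q$,

$$\delta^n|w(t)|\le\Big|\int_Qw(s)\,ds\Big|+\int_Q|w(t)-w(s)|\,ds. \tag{4.2}$$

Going from $s$ to $t$ one coordinate at a time, we find

$$|w(t)-w(s)|\le\sum_{h=1}^n\int\big|\partial_hw(t_1,\ldots,t_{h-1},\tau,s_{h+1},\ldots,s_n)\big|\,d\tau,$$

where $\tau$ runs over the $h$-th edge of $Q$. The integral of the $h$-th term over $(s,t)\in Q\times Q$ is $\delta^{n+1}\int_Q|\partial_hw|\,dt$. So (4.1) follows on integrating (4.2) over $Q$ and dividing by $\delta^n$. ∎

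*Proof of Theorem 4.1.* There are countably many closed dyadic cubes $Q\subset\Omega$, and for each $Q$ and $\nu$ the numbers $\int_QJ_\nu x_k\,dt$ are bounded. By the diagonal process we pass to a subsequence along which all these numerical sequences converge.

Let $w=J_\nu(x_i-x_j)$. By (2.2), both $\|w\|_p$ and $\sum_h\|\partial_hw\|_1$ are bounded by a constant $C$ independent of $i,j$. For $\delta=1,\frac12,\frac14,\ldots$ let $\Omega_\delta$ be the union of the finitely many closed dyadic cubes of side $\delta$ contained in $\Omega$. Summing (4.1) over these cubes and using HÖLDER's inequality on the rest of $\Omega$, we obtain

$$\|w\|_1\le\sum_Q\Big|\int_Qw\,dt\Big|+C\delta+C\,\mu(\Omega\setminus\Omega_\delta)^{1-1/p}.$$

For fixed $\delta$ the finite sum tends to $0$ as $i,j\to\infty$. The other two terms tend to $0$ with $\delta$, because $\Omega_\delta$ increases to $\Omega$. Therefore $\|J_\nu(x_i-x_j)\|_1\to0$ for every $\nu$, and (2.4) completes the proof. ∎

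## 5. Proof of the existence of a minimizer in $B_R$

Let $c=\inf_{B_R}I$, where for the moment $c=-\infty$ is allowed. Choose real numbers $c_1>c_2>\cdots$ tending to $c$, and put

$$S_k=\{x\in B_R: I(x)<c_k\},\qquad\rho_k=\inf_{x\in S_k}\|x\|^p.$$

The sets $S_k$ are nonempty and decreasing, so $\rho_k$ increases to a limit $\rho\le R^p$. Choose $x_k\in S_k$ with $\|x_k\|^p\le\rho_k+1/k$. By theorem 4.1 there is an infinite set of indices along which $d(x_i,x_j)\to0$. From now on $i$ and $j$ belong to this set.

Fix $k$. If $i,j>k$ are large enough, lemma 3.1 gives

$$I\Big(\frac{x_i+x_j}2\Big)<c_{k+1}+d(x_i,x_j)<c_k .$$

Thus

$$\frac{x_i+x_j}2\in S_k, \tag{5.1}$$

and so $\|(x_i+x_j)/2\|^p\ge\rho_k$. Lemma 2.1 now yields

$$\limsup_{i,j\to\infty}\|x_i-x_j\|^p\le2\varepsilon R^p+2C_\varepsilon(\rho-\rho_k).$$

Letting first $k\to\infty$ and then $\varepsilon\to0$, we see that $(x_i)$ is a Cauchy sequence in $W$. Its limit $a$ lies in $B_R$, and $I(a)\le c$ by lemma 3.2. Hence $c$ is finite and $I(a)=c$. This proves theorem 2.1. ∎

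*Remark.* Every minimizer lies in all the $S_k$, while $\|a\|^p=\rho$. So $a$ has least norm among the minimizers.

## Appendix A

*The weak lower semicontinuity of $I$.* ROTHE obtains this property on the way to his theorem. We do not need it, but it follows from the argument just given.

**Theorem A.1.** *Under the assumptions of theorem 2.1, $I$ is lower semicontinuous in the weak topology of $B_R$.*

*Proof.* Let $b\in B_R$ and let $c<I(b)$ be real. Enumerate the closed dyadic cubes in $\Omega$ as $Q_1,Q_2,\ldots$, and put

$$V_k=\Big\{x\in B_R:\ \Big|\int_{Q_h}(x-b)\,dt\Big|\le\frac1k\ \text{ for }h=1,\ldots,k\Big\}.$$

These are decreasing, convex, norm closed weak neighborhoods of $b$ in $B_R$. Their intersection is $\{b\}$, because an integrable function with zero integral over every $Q_h$ vanishes almost everywhere. It suffices to show that $I>c$ throughout some $V_k$.

Suppose not. With $c_k=c+1/k$, the sets $S_k=\{x\in V_k:I(x)<c_k\}$ are then nonempty and decreasing. Repeat section 5 with these sets. The only step that needs an additional word is (5.1), which remains true because $x_i,x_j\in V_k$ for $i,j>k$ and $V_k$ is convex. We obtain points $x_i\in V_i$ converging in norm to some $a$ with $I(a)\le c$. This $a$ belongs to every $V_k$. Hence $a=b$, which contradicts $c<I(b)$. ∎

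## Appendix B

*Assumption D) can be omitted.* The proof is a standard application of BAIRE's theorem.

**Theorem B.1.** *If $\Omega$ satisfies (2.2) and $f$ satisfies B) and C), then D) holds. Theorems 2.1 and A.1 therefore remain true without assumption D).*

*Proof.* Fix $x,y_0\in B_R$, and for $y\in B_{2R}$ put

$$\Phi(y)=\int_\Omega\max\big\{f(t,Jx,y^{(l)}),0\big\}\,dt .$$

Then $\Phi$ is finite and convex, and $I(x;y)\le\Phi(y)$.

A finite convex function on $E^\sigma$ is continuous, and a sequence converging in $L_p$ has a subsequence converging almost everywhere. By FATOU's lemma, the sets $\{y\in B_R:\Phi(y)\le M\}$, $M=1,2,\ldots$, are therefore closed. They cover $B_R$, so by BAIRE's theorem one of them contains a ball $\|y-z\|<r$.

The point $z'=(3y_0-z)/2$ lies in $B_{2R}$. For $\|h\|<r/3$ we have $y_0+h=\frac13(z+3h)+\frac23z'$, and hence

$$I(x;y_0+h)\le\Phi(y_0+h)\le\tfrac13M+\tfrac23\Phi(z').$$

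This is D). ∎
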